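\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\Pids}{\mathbb{P}}
\newcommand{\send}{\mathrm{send}}
\newcommand{\rec}{\mathrm{rec}}

\title{On the Price of Synchronizability in Crash-Tolerant Message Passing Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{headings}
\maketitle

\begin{abstract}
A message passing program is synchronizable when its executions can be rescheduled into phases, each made of some sends followed by receives of those same messages. Bouajjani, Enea, Ji and Qadeer suggested that well designed programs have this property. We determine what it costs in the presence of crashes. Consider $n\geq t+2$ clients and some helper processes that communicate through FIFO buffers, no process sending to itself. We require that, whenever at most $t\geq 1$ processes stop, information can still travel between any two remaining clients. Without synchronizability, no helper is needed. With it, we prove that $t(t+1)/2$ helpers are necessary, even for infinite-state processes and phases of unbounded size, and that $(t+1)(t+2)/2$ are sufficient for every such $n$. The second number is exactly optimal on peer-to-peer networks that may lose the messages of a crashed process. These bounds count every dequeued message as received. If messages discarded without effect are not counted, the cost disappears: using unbounded memory and no helper, reliable channels can be emulated under any number of crashes by a program whose accepted messages can all be scheduled as rendezvous.
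\end{abstract}

\section{Introduction}

Asynchronous message passing is the usual way to build a service that must outlive the failure of a machine. Replicated stores, logs and broadcast layers all consist of processes that send messages without waiting for them to be received. Such programs are difficult to verify. With unbounded FIFO buffers, reachability is undecidable already for finite-state processes~\cite{BZ83}.

Bouajjani, Enea, Ji and Qadeer~\cite{BEJQ18} proposed to explore only executions that are divided into short exchanges of messages. They called a program \emph{$k$-synchronizable} when all its executions can be rescheduled in this way, with at most $k$ sends per exchange. For finite-state programs with mailboxes, this property is decidable~\cite{BEJQ18,DLL20}. So are the existence of a suitable $k$~\cite{DLL21} and the variant with exchanges of unbounded size~\cite{BDFLLS21,DMS24}. The approach rests on a thesis stated in~\cite{BEJQ18}: well designed systems are synchronizable, and a failure of synchronizability deserves to be reported as an anomaly.

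A protocol that is not synchronizable does not refute this thesis, since it might be redesigned. To test the thesis, one has to fix a task and consider all the programs that perform it. We do this for the task of keeping a group of processes in contact despite crashes.

We divide the processes into $n$ \emph{clients} and any number of \emph{helpers}. A program is \emph{$t$-resilient} if, after any execution and with any $t$ or fewer processes stopped, it remains possible for a chain of messages to lead from any remaining client to any other. The requirement is weak. It is met by crash-tolerant broadcast, registers and replicated logs, including those that use randomization or unreliable timeouts. It can be met by a finite-state program with bounded buffers and no helper.

Our main result is that a synchronizable $t$-resilient program with $n\geq t+2$ clients has at least $t(t+1)/2$ helpers. This holds for mailboxes and for peer-to-peer channels, for arbitrary state spaces, and for exchanges of any size. It even holds when a phase may contain several rounds of communication, as long as their number is bounded. In particular, three or more processes cannot provide each other with such a service, tolerate one crash, and be synchronizable. The reason is that synchronizability amplifies failures. If $\beta$ further crashes must be tolerated, then stopping one client at a well chosen moment permanently disconnects $\beta$ helpers that have not crashed.

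Then, we show that $(t+1)(t+2)/2$ helpers suffice, however large $n$ is. The program is finite-state and $1$-synchronizable, and with unbounded memory it emulates reliable channels between the clients. If the messages in transit from a crashed process may be lost, we raise the lower bound to exactly this number. Thus, with $h$ helpers and enough clients, the best resilience of a synchronizable program is $\sqrt{2h}+O(1)$.

Finally, we locate the source of this cost. In~\cite{BEJQ18}, a message is received as soon as it is dequeued, even if it is stale and has no effect. We show that if such messages are treated as lost, then reliable channels can be emulated with no helper, under any number of crashes, so that every accepted message is a rendezvous. This emulation also uses unbounded memory. The thesis therefore fails for crash-tolerant programs with few helpers, but it can be restored by changing what counts as a receive.

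Our lower bounds concern long-lived services in which every surviving client must be heard. They assume that helpers can fail individually and that no process sends to itself. They make no claim about one-shot tasks or about systems with a perfect failure detector.

\section{Motivating Examples}\label{sec:examples}

Consider three clients $a$, $b$ and $c$. Each pair shares a token, and a client that receives a token sends it back. Buffers hold at most two messages. If one client stops, the other two go on exchanging their token.

This system is not synchronizable. Suppose that $a$ is about to return a token to $b$, in a message $x$, and is delayed. Meanwhile $c$ sends a message $m$ to $a$, and then $c$ and $b$ exchange messages $z_1,\dots,z_L$. At last $a$ sends $x$ and receives $m$, and $b$ receives $x$. Let us try to place each message in a single phase. The order of actions at $a$ puts $x$ no later than $m$. The order at $c$ and $b$ puts $m$ no later than the $z_i$, and these no later than $x$. Hence all these messages lie in one phase, although each $z_{i+1}$ answers $z_i$ and $L$ is arbitrary.

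The system can be repaired by replacing each token with a helper, which we call a \emph{courier}. The courier of $a$ and $b$ sends a request to $a$, waits for the reply, does the same with $b$, and starts again. Clients only answer requests. Now every request and its reply can be moved to the moment at which the request is received, so the system is $1$-synchronizable. It tolerates the crash of any one of its six processes.

However, when $a$ crashes, its two couriers end up waiting forever. They cannot give up and be reused, because $a$ might only be slow, and its late replies would then close a cycle as above. We will see that no redesign avoids such losses.

\section{Message Passing Systems}\label{sec:systems}

A \emph{system} consists of a finite set $\Pids$ of processes. Each is a labeled transition system, possibly infinite and nondeterministic. The actions of $p$ are sends $\send(p,q,v)$ with $q\neq p$, receives $\rec(p,v)$, and internal actions. A send appends the payload $v$ to a FIFO buffer and never blocks. A receive removes $v$ from the head of a buffer.

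We call an ordered pair of distinct processes a \emph{channel}. Under the \emph{mailbox} semantics of~\cite{BEJQ18}, all the channels towards a process share one buffer. Under the \emph{peer-to-peer} semantics, each channel has its own buffer, and a receive may name the channel it reads. Our statements apply to both semantics unless we say otherwise.

An \emph{execution} is a finite sequence of transitions from the initial configuration, where buffers are empty. If $e\cdot g$ is an execution, $g$ is a \emph{continuation} of $e$. It is \emph{$F$-free}, for $F\subseteq\Pids$, if no member of $F$ acts in it. It is a \emph{solo run} of $p$ if only $p$ acts in it.

\smallskip\noindent
{\bf Traces.}
A \emph{message} of an execution is an occurrence of a send, together with the matching receive if there is one. The \emph{trace} records the order of the sends and receives of each process and the matching. The \emph{causal past} of an action is the least set of actions that contains it, contains the earlier actions of the process of each of its members, and contains the send of each of its receives.

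The \emph{conflict graph}~\cite{BEJQ18} has the messages as nodes. It has an edge $m\to m'$, for $m\neq m'$, when some process performs an action of $m$ before an action of $m'$. A \emph{chain} from $a$ to $b$ is a nonempty sequence of received messages in which the first is sent by $a$, the last is received by $b$, and each message after the first is sent by the receiver of the previous one, after that receive. A continuation \emph{contains} a message or a chain if it contains all the sends and receives involved.

We use the following facts, proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The restriction of an execution to the causal past of an action is an execution.
\item[(b)] Let $e\cdot g$ be an execution in which no message sent by $p$ during $g$ is received. Let $g_p$ be the actions of $p$ in $g$, and $g^-$ the others. Then $e\cdot g^-\cdot g_p$ is an execution.
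\item[(c)] A solo run of $p$ remains possible after any $\{p\}$-free continuation, and receives the same messages.
\end{enumerate}
\end{lemma}

\section{Synchronizability and Resilience}\label{sec:defs}

A \emph{$k$-exchange} is a sequence of at most $k$ sends followed by receives of some of these messages. In a \emph{$k$-synchronizable} system, every trace is the trace of a sequence of $k$-exchanges. The definitions in~\cite{BEJQ18,DLL20,BDFLLS21,DMS24} add different conditions on unreceived messages. When we prove $1$-synchronizability, we meet the strictest one: in the rescheduled execution, a process receives nothing after an unreceived message has been sent to it. Our lower bounds use only the following weaker property.

\begin{definition}
A system is \emph{$d$-phased} if, in every execution, each message $m$ can be given a phase $\varphi(m)\in\mathbb N$ so that $m\to m'$ implies $\varphi(m)\leq\varphi(m')$, and no chain of more than $d$ messages lies in a single phase. It is \emph{phased} if it is $d$-phased for some $d$.
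\end{definition}

Numbering the exchanges shows that a $k$-synchronizable system is $1$-phased, and so is a system whose exchanges have unbounded size. Likewise, a system is phased if its traces are prefixes of concatenations of finitely many fixed scenarios, each containing both ends of its messages. This covers systems whose executions all follow a high-level message sequence chart or a global type~\cite{HYC16}. Since $\varphi$ is constant on cycles of the conflict graph, \emph{no such cycle in a $d$-phased system includes a chain of more than $d$ messages}.

We now fix a set of $n$ \emph{clients} in $\Pids$ and call the other processes \emph{helpers}.

\begin{definition}
A system \emph{survives} $F\subseteq\Pids$ if, for every execution $e$ and all distinct clients $a,b\notin F$, some $F$-free continuation of $e$ contains a chain from $a$ to $b$. It is \emph{$t$-resilient} if it survives every $F$ with $|F|\leq t$.

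Under the peer-to-peer semantics, it \emph{strictly} survives $F$ if the continuation can be chosen so that no message from a member of $F$ is received in it. \emph{Strict $t$-resilience} is defined accordingly.
\end{definition}

Strict resilience corresponds to the common assumption that channels are reliable only between processes that do not crash. The next lemma relates resilience to the specification of a service.

\begin{lemma}\label{lem:service}
Let the clients have internal actions $\mathrm{in}(v)$ and $\mathrm{out}(v)$. A system is $t$-resilient if it satisfies the following conditions.
\begin{enumerate}
\item[(i)] In every execution, each $\mathrm{out}(v)$ is preceded by some $\mathrm{in}(v)$.
\item[(ii)] For every execution $e$, every $F$ with $|F|\leq t$, and all distinct clients $a,b\notin F$, there is an $F$-free continuation $g$ in which $b$ performs some $\mathrm{out}(v)$, such that the only $\mathrm{in}(v)$ of $e\cdot g$ is performed by $a$ during $g$.
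\end{enumerate}
\end{lemma}

For a broadcast service or a replicated log over an infinite set of values, (ii) is obtained by letting $a$ submit a fresh value. For an atomic register that all clients read and write, let $a$ write fresh values and let $b$ read after each write. Each operation pending at the end of $e$ can hide at most one of these writes.

Coin tosses, timeouts and the answers of an unreliable failure detector are nondeterministic choices in our model. Condition (ii) asks for a single continuation. It therefore follows from progress with probability one, or from progress once the network stabilizes, provided that every finite sequence of choices is possible, as in indulgent algorithms~\cite{Gue00}.

\section{The Cost of Synchronizability}\label{sec:lower}

We stop $t$ clients one after the other, and count the helpers that lose contact with the remaining clients. The proofs for this section are in Appendix~\ref{app:lower}.

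\subsection{Stable Executions}

A system may change its communication pattern over time, so we first pass to a point where it has no channel left to give up. For an execution $e$ and a set $S$ of clients, let $H(e,S)$ be the set of channels on which a message is sent and received in some $S$-free continuation of $e$. This set can only shrink when $e$ is extended by an $S$-free continuation or when $S$ grows.

The pair $(e,S)$ is \emph{stable} if $H(e\cdot g,S)=H(e,S)$ for every $S$-free continuation $g$. There are finitely many channels, so every execution has an $S$-free continuation that leads to a stable pair.

Suppose that the system survives $S$ and that at least two clients are outside $S$. View $H(e,S)$ as an undirected graph. The clients outside $S$ lie in one connected component, which we call the \emph{core} $C(e,S)$. It is disjoint from $S$. Directions can be ignored here because a path of the conflict graph may enter and leave a message at either end.

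\begin{lemma}\label{lem:walk}
Let $(e,S)$ be stable, with $S$ as above.
\begin{enumerate}
\item[(a)] After any $S$-free continuation of $e$, there is a further $S$-free continuation that receives all the messages then in transit on a given channel of $H(e,S)$.
\item[(b)] For all $u,w\in C(e,S)$ and every $d$, some $S$-free continuation of $e$ contains received messages $z_1\to\dots\to z_L$ such that $u$ takes part in $z_1$, $w$ takes part in $z_L$, and more than $d$ consecutive messages among them form a chain.
\end{enumerate}
\end{lemma}

\subsection{Amplifying a Crash}

Suppose that a stopped client $p$, on waking up, could send a message to $r$ before receiving a message that $q$ has already sent to it. If both $q$ and $r$ remain in the core, Lemma~\ref{lem:walk} closes a cycle like the one of Section~\ref{sec:examples}. So one of them is lost.

The system decides which one, and it may decide late. We therefore prepare the buffers of $p$ so that every decision is expensive. Let $\beta$ be the number of further crashes to be tolerated. We arrange that, at each message that we add to these buffers, the processes to which $p$ could send before that message, together with the senders of that message and the later ones, number more than $\beta$. This is possible because a set of at most $\beta$ processes could crash, and the system would then have to find another way to or from $p$.

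\begin{lemma}\label{lem:amplify}
Consider a phased system, a set $S$ of clients, and $\beta\geq1$. Assume that at least $\beta+2$ clients are outside $S$, and that the system survives $S\cup X$ whenever $|X|\leq\beta$. Let $(e,S)$ be stable and let $p\notin S$ be a client. Then some $S$-free continuation leads from $e$ to an execution $e'$ such that $(e',S\cup\{p\})$ is stable and
\[
C(e,S)\setminus C(e',S\cup\{p\})
\]
contains at least $\beta$ helpers. If the system survives these sets strictly, one can obtain at least $\beta+1$ helpers.
\end{lemma}

\subsection{Counting Helpers}

The helpers lost in Lemma~\ref{lem:amplify} have not crashed. Each application uses up only one crash, and we can apply the lemma with $\beta=t,t-1,\dots,1$.

\begin{theorem}\label{th:lower}
Let $t\geq1$ and $n\geq t+2$. Every phased $t$-resilient system with $n$ clients has at least $t(t+1)/2$ helpers. Under the peer-to-peer semantics, if it is strictly $t$-resilient, it has at least $(t+1)(t+2)/2$ helpers.
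\end{theorem}

\begin{corollary}
A $1$-resilient system of at least three processes, all of them clients, is not $k$-synchronizable for any $k$, nor synchronizable with exchanges of unbounded size.
\end{corollary}

For example, $2t+1$ processes can share an atomic register despite $t$ crashes~\cite{ABD95}, but any synchronizable implementation needs $t(t+1)/2$ additional processes.

In a client-server setting, one usually tolerates any number of client crashes and a few server crashes. Then no fixed number of servers is enough.

\begin{theorem}\label{th:servers}
Let $s\geq1$ and $n\geq s+2$. A phased system with $n$ clients that survives every set containing at most $s$ helpers has at least $s(n-s-1)$ helpers.
\end{theorem}

\section{Achieving Synchronizability}\label{sec:upper}

We now construct systems that match Theorem~\ref{th:lower}. The proofs are in Appendix~\ref{app:upper}.

In a \emph{call system}, each process is either a caller or a callee. A caller repeatedly sends a request, which carries its name, to some callee, and waits for the reply. An idle callee accepts any request, sends the reply at once, and is idle again. There are no other messages.

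\begin{lemma}\label{lem:call}
Every call system is $1$-synchronizable.
\end{lemma}

Giving every pair of clients its own courier would take $n(n-1)/2$ helpers. To remove the dependence on $n$, we let couriers share destinations, while making sure that a crashed client traps few of them.

Let the clients be $c_1,\dots,c_n$, with $n\geq t+2$. They are the callees. For $1\leq j\leq t+1$, there is a \emph{team} $T_j$ of $t+2-j$ couriers, which are the callers. The \emph{base} of this team is $c_j$, and its \emph{targets} are $c_{j+1},\dots,c_n$.
\begin{itemize}
\item A courier calls its base, then calls the target named in the reply, and repeats.
\item The base records which target is assigned to each of its couriers, and keeps the unassigned targets in a local queue. Initially no target is assigned. When one of its couriers calls, the base puts that courier's previous target, if any, at the back of the queue. It then removes the target at the front, assigns it to the courier, and names it in the reply.
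\end{itemize}
A target is always available, because $n-j\geq|T_j|$. No target is assigned to two couriers of the same team at once. Later teams can be smaller, because they are needed only after crashes in the earlier ones. We call this system $\mathcal K(n,t)$.

Its progress does not depend on a favorable schedule. A finite or infinite run is \emph{$F$-fair} if the members of $F$ act finitely often, every message between processes outside $F$ is received, and no process outside $F$ postpones forever a send that its program prescribes.

\begin{theorem}\label{th:upper}
Let $t\geq1$ and $n\geq t+2$. The system $\mathcal K(n,t)$ is finite-state, is $1$-synchronizable, and has $(t+1)(t+2)/2$ helpers. If $|F|\leq t$, every suffix of an $F$-fair run contains a chain from any client outside $F$ to any other. The system is $t$-resilient, and strictly so under the peer-to-peer semantics.
\end{theorem}

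\begin{corollary}
For $t\geq1$, $n\geq t+2$ and $k\geq1$, the least number of helpers of a $k$-synchronizable $t$-resilient system with $n$ clients lies between $\binom{t+1}{2}$ and $\binom{t+2}{2}$. For strict $t$-resilience under the peer-to-peer semantics, it equals $\binom{t+2}{2}$.
\end{corollary}

Theorem~\ref{th:servers} is also tight up to a constant factor when $n\geq 2s+2$. Take $s+1$ helpers as callees, and give each of them one courier per client, which calls the helper and the client in turn. This call system has $(s+1)(n+1)$ helpers. After $s$ helper crashes, one of the $s+1$ groups is intact and connects all the remaining clients.

\smallskip\noindent
{\bf Emulating Channels.}
To run an arbitrary asynchronous protocol among the clients, we represent its $i$-th message from $a$ to $b$, with payload $v$, by a \emph{record} $(i,a,b,v)$. Every process stores a growing set of records. A send of the protocol becomes an internal action that creates the next record. A receive becomes an internal action, enabled when the next record of the channel is stored locally. Records reach other processes only by being copied, so these actions always form a peer-to-peer execution of the protocol. The emulation is \emph{reliable} in an $F$-fair run if every record created by a client outside $F$ is eventually stored by every client outside $F$.

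\begin{corollary}\label{cor:emulate}
If every message of $\mathcal K(n,t)$ carries all the records stored by its sender, and the receiver stores them, the resulting infinite-state system is $1$-synchronizable, and the emulation is reliable in every $F$-fair run with $|F|\leq t$.
\end{corollary}

\section{Discarding Stale Messages}\label{sec:discard}

Suppose now that a process may \emph{discard} a message, that is, dequeue it without changing state, and that we regard a discarded message as lost. The other dequeued messages are \emph{accepted}. It is easy to make the accepted messages synchronous: stamp messages with a logical clock and discard those that arrive late. The difficulty is that, with integer clocks, a slow client may be late forever.

We use the set of stored records itself as the clock. Call $(i,a,b)$ the \emph{slot} of the record $(i,a,b,v)$. In any run, each slot holds at most one record. Order the slots by $i$, and break ties by a fixed order on channels, so that each slot has finitely many predecessors. For finite sets of records, write $K\prec K'$ if $K\neq K'$ and the first slot on which they differ is occupied in $K'$. On the sets that occur in a run, this is a total order that extends strict inclusion.

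The system $\mathcal D(n)$ consists of the $n$ clients alone. Each holds a set $K$ of records, initially empty, and obeys two rules.
\begin{itemize}
\item Whenever $K$ changes, the client sends $K$ to every other client before doing anything else.
\item On dequeuing a set $K'$, the client accepts it if $K\prec K'$, and then replaces $K$ by $K\cup K'$. Otherwise it discards it.
\end{itemize}
A client that lacks a record can refuse it only on account of a record in an earlier slot, and there are finitely many of those.

\begin{theorem}\label{th:discard}
In $\mathcal D(n)$, the emulation is reliable in every $F$-fair run, for every set $F$ of clients. Moreover, once the discarding receives are removed, every execution can be reordered, preserving the order of each process, so that each accepted message is received immediately after it is sent.
\end{theorem}

The proof is in Appendix~\ref{app:discard}.

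\section{Related Work}

Synchronizability in our sense, the conflict graph and the design thesis come from~\cite{BEJQ18}. Later work corrected and extended the decision procedures~\cite{DLL20,DLL21,BDFLLS21}, proved PSPACE-completeness for unbounded exchanges with mailboxes~\cite{DMS24}, and showed that unbounded exchanges are Turing powerful with three peer-to-peer processes~\cite{DFLN23}. These results concern the analysis of a given system. We know of no earlier bound on the number of processes that every synchronizable solution of a crash-tolerant task must use.

Executions that can be scheduled as rendezvous were characterized by Charron-Bost, Mattern and Tel~\cite{CMT96}. Murty and Garg~\cite{MG97} showed that enforcing this ordering requires control messages. Their model has no failures, and the control messages are exempt from the ordering, whereas we constrain all messages. Lock-step synchronizers~\cite{Awe85} cannot be made crash-tolerant, since they would then solve consensus~\cite{FLP85}. No such reduction exists for synchronizability, as Theorem~\ref{th:upper} shows. Sabel and Marzullo~\cite{SM94} also obtain a quadratic bound from an acyclicity condition, but theirs concerns failure detections in one-round protocols.

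Holding processes just before a send is a form of the covering argument of Burns and Lynch~\cite{BL93}. In spirit, our lower bound is close to the result that certain synchronization patterns cannot be removed from shared-memory algorithms~\cite{AGHKMV11}. Representing a buffer by a process is classical~\cite{Hoa78}. Recording where an agent has gone, so that no other follows it, is the cautious walk used in black hole search~\cite{DFPS07}.

Several methods give a synchronous view of fault-tolerant protocols by leaving our hypotheses. Session types with crash-stop failures~\cite{BHYZ23} assume a perfect failure detector. Methods based on communication-closed rounds~\cite{EF82,CS09,DDMW19,GKBSJ19} do not let a message take effect outside its round, and their fault-tolerant versions treat late messages as lost. Theorem~\ref{th:discard} shows that, with this convention and unbounded memory, rendezvous is enough to emulate reliable channels. Its construction combines the discarding of obsolete updates~\cite{Tho79} with the idea of a finite injury argument~\cite{Fri57}.

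\appendix

\section{Proofs of Sections~\ref{sec:systems} and~\ref{sec:defs}}\label{app:basic}

\begin{proof}[of Lemma~\ref{lem:basic}]
Sends and internal actions depend only on the local state. Each buffer has one reader, and the messages received from it form a prefix of the messages put into it.

For (a), the retained receives from a buffer consume an initial part of this prefix, and the sends of that part are all retained. Each retained receive therefore finds the same message at the head.

For (b), the messages sent by $p$ during $g$ lie outside these prefixes. Deleting them affects no receive, so $e\cdot g^-$ is an execution. As $p$ does not send to itself, the same messages enter its buffers, in the same order, during $g^-$ as during $g$. Hence $g_p$ can follow.

For (c), the other processes only append to the buffers of $p$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:service}]
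Take $g$ and $v$ as in (ii). By Lemma~\ref{lem:basic}(a) and (i), the causal past of the action $\mathrm{out}(v)$ of $b$ contains an action $\mathrm{in}(v)$. This is the one performed by $a$ during $g$. Since $a\neq b$, a chain from $a$ to $b$ starts after it, and $g$ contains this chain.\qed
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Stable Executions}

\begin{proof}[of Lemma~\ref{lem:walk}]
Let $H=H(e,S)$. By stability, after any $S$-free continuation, a new message can be sent and received on any chosen channel of $H$, again without $S$. The earlier messages of that channel are received before it. This proves (a).

For (b), take two clients outside $S$. Since the system survives $S$, there are directed paths in $H$ between them in both directions. So the core contains a nonempty directed closed walk. Choose an undirected walk in $H$ from $u$ to $w$ that goes around this directed walk $d+1$ times in a row. For each edge of the walk in turn, continue until a new message has been sent and received on the corresponding channel. Call these messages $z_1,\dots,z_L$. Consecutive messages share a process, and $z_{i+1}$ is sent after $z_i$ is received, so $z_i\to z_{i+1}$. The messages along the directed part form a chain.\qed
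\end{proof}

\subsection{Amplifying a Crash}

We prove Lemma~\ref{lem:amplify}. Let the system be $d$-phased, and write $H=H(e,S)$, $C=C(e,S)$ and $S'=S\cup\{p\}$. Every execution considered below extends $e$ by an $S$-free continuation. In particular, a message sent after $e$ on a channel outside $H$ is never received.

Whenever $p\notin X$ and $|X|\leq\beta$, some client lies outside $S'\cup X$. Hence, at any time, there is an $(S\cup X)$-free continuation containing a chain to $p$, and there is one containing a chain from $p$.

An \emph{input} is a send to $p$, performed after $e$, on a channel of $H$. We maintain a set $Q$ of \emph{held} processes. Each has a designated input, enabled in its current local state, and does not act until we \emph{release} it. It then performs this input and leaves $Q$.

\smallskip\noindent
{\bf Step 1: holding $\beta+1$ senders.}
Start with $Q=\emptyset$. While $|Q|\leq\beta$, take an $(S\cup Q)$-free continuation containing a chain to $p$. The last message of the chain is sent by an input. Follow the continuation until just before its first input, and hold the sender, which is not yet in $Q$. We reach an execution $e_1$ with $|Q|=\beta+1$.

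\smallskip\noindent
{\bf Step 2: filling the buffers of $p$.}
We now stop $p$. For an $S'$-free continuation $g$ of $e_1$, define
\[
R(g)=\{\,r : (p,r)\in H \text{ and some solo run of $p$ after $e_1\cdot g$ sends to } r\,\}.
\]
By Lemma~\ref{lem:basic}(c), $R(g)$ can only grow when $g$ is extended.

Moreover, $R(g)$ depends only on the sequence of inputs in $g$. Under the peer-to-peer semantics, any other message sent to $p$ during $g$ is never received, and lies in a buffer that carries no input. Under the mailbox semantics there is no such message: we can always continue with a chain to $p$, which forces $p$ to receive every earlier message.

We write $R$ for the current value of $R(g)$. Note that $p\notin R\cup Q$. We need two operations.

\smallskip\noindent
\emph{(A) If $|R\cup Q|\leq\beta$, we can hold one more process, outside $R\cup Q$, by an $(S'\cup Q)$-free continuation that has no input.}

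Let $F=S\cup R\cup Q$. Take an $F$-free continuation containing a chain to $p$, and let $h$ be its prefix before the first input. During $h$, the process $p$ receives only messages sent before $h$. Its actions in $h$ thus form a solo run from the current execution. Each message that it sends in $h$ therefore goes to a member of $R\subseteq F$ or uses a channel outside $H$. In both cases it is not received in $h$. By Lemma~\ref{lem:basic}(b), we may follow $h$ without the actions of $p$. The first input is then enabled, and its sender is outside $F$. We hold this sender.

\smallskip\noindent
\emph{(B) If $Q=\emptyset$ and $|R|\leq\beta$, we can hold a process whose release would enlarge $R$, by an $S'$-free continuation that leaves $R$ unchanged.}

Take an $(S\cup R)$-free continuation containing a chain from $p$. Consider its first receive of a message that $p$ sent during this continuation. Let $r$ be the receiver and $h$ the prefix before this receive. Then $r\notin R$ and $(p,r)\in H$. By Lemma~\ref{lem:basic}(b), we may follow $h^-$, that is, $h$ without the actions of $p$, and these actions form a solo run afterwards. So $r$ belongs to $R$ after $h^-$. Follow $h^-$ only until just before the first action that enlarges $R$. This action is an input, and we hold its sender.

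\smallskip
As long as $|R|\leq\beta$, we apply the first of the following rules that is applicable.
\begin{enumerate}
\item If the release of some $q\in Q$ would enlarge $R$, apply (A) until $|R\cup Q|>\beta$, and then release $q$.
\item If $Q\neq\emptyset$, release any member of $Q$.
\item Apply (B).
\end{enumerate}
Rule 1 does enlarge $R$, because (A) adds no input. Rules 2 and 3 leave $R$ unchanged. Rule 2 decreases $|Q|$, and rule 3 is followed by rule 1. Hence the procedure ends, with $|R|>\beta$. We then release all the processes still held.

Let $m_1,\dots,m_\ell$ be the messages of the inputs performed since $e_1$, in order, and let $q_1,\dots,q_\ell$ be their senders. Let $R_j$ be the value of $R$ after $j$ of these inputs. All the processes held in Step 1 have been released, so
\begin{equation}\label{eq:all}
|\{q_1,\dots,q_\ell\}|\geq\beta+1 .
\end{equation}
We also have
\begin{equation}\label{eq:cut}
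|R_{j-1}\cup\{q_j,\dots,q_\ell\}|\geq\beta+1
\qquad\text{for } 1\leq j\leq\ell .
\end{equation}
This is clear if $|R_{j-1}|>\beta$. Otherwise, let $i\geq j$ be least with $R_i\neq R_{j-1}$. The $i$-th input was performed by rule 1, at a time when $|R_{j-1}\cup Q|>\beta$. Every process in $Q$ at that time is among $q_i,\dots,q_\ell$, which gives~\eqref{eq:cut}.

\smallskip\noindent
{\bf Step 3: the lost helpers.}
Continue without $S'$ to an execution $e'$ such that $(e',S')$ is stable. The system survives $S'$, since $\beta\geq1$, and at least two clients are outside $S'$. So $C'=C(e',S')$ is defined, and $C'\subseteq C$. We claim that
\begin{equation}\label{eq:excl}
q_j\in C' \quad\Longrightarrow\quad R_{j-1}\cap C'=\emptyset .
\end{equation}

Suppose that $q_j\in C'$ and $r\in R_{j-1}\cap C'$. There is a solo run $\sigma$ of $p$, possible before $m_j$ is sent, that ends by sending a message $x$ to $r$. We extend $e'$ in three stages.

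First, apply Lemma~\ref{lem:walk}(b) to $(e',S')$, with $u=q_j$ and $w=r$. This gives $z_1\to\dots\to z_L$, including a chain of more than $d$ messages. Second, let $p$ perform $\sigma$. By Lemma~\ref{lem:basic}(c), this is possible and does not receive $m_j$. Third, apply Lemma~\ref{lem:walk}(a) to $(e,S)$ and the channels $(p,r)$ and $(q_j,p)$, so that $x$ and $m_j$ are received.

In the resulting execution, $q_j$ sends $m_j$ before taking part in $z_1$, the process $r$ takes part in $z_L$ before receiving $x$, and $p$ sends $x$ before receiving $m_j$. The conflict graph thus has the cycle
\[
m_j\to z_1\to\dots\to z_L\to x\to m_j .
\]
This is impossible in a $d$-phased system, which proves~\eqref{eq:excl}.

Every $q_j$ and every member of an $R_j$ is adjacent to $p$ in $H$. It therefore lies in $C\setminus S'$. If it is outside $C'$, it is a helper, because $C'$ contains all the clients outside $S'$.

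If no $q_j$ is in $C'$, then~\eqref{eq:all} gives $\beta+1$ helpers in $C\setminus C'$. Otherwise, let $j$ be greatest with $q_j\in C'$. By~\eqref{eq:excl}, $q_j$ is the only member of $R_{j-1}\cup\{q_j,\dots,q_\ell\}$ in $C'$. Then~\eqref{eq:cut} gives $\beta$ helpers in $C\setminus C'$.

\smallskip\noindent
{\bf The strict case.}
After Step 1, release the $\beta+1$ held processes and continue without $S'$ to a stable pair $(e',S')$, with core $C'$. It suffices to show that none of these processes is in $C'$.

Suppose that one of them, $q$, is in $C'$, and let $m$ be the message of its designated input. Choose a client $a\notin S'\cup\{q\}$. Apply Lemma~\ref{lem:walk}(b) to $(e',S')$ with $u=q$ and $w=a$. Since the system strictly survives $S\cup\{q\}$, we can continue without $S$ by a chain from $a$ to $p$, leaving $m$ unreceived. Finally, let $m$ be received, by Lemma~\ref{lem:walk}(a) for $(e,S)$. The message $m$, the messages $z_1,\dots,z_L$, and the chain from $a$ to $p$ form a cycle. It includes a chain of more than $d$ messages, a contradiction.\qed

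\subsection{Counting Helpers}

\begin{proof}[of Theorem~\ref{th:lower}]
Start from a stable pair $(e^0,S_0)$ with $S_0=\emptyset$. Suppose that $(e^i,S_i)$ is stable, with $|S_i|=i<t$. The hypotheses of Lemma~\ref{lem:amplify} hold for $\beta=t-i$, since $n-i\geq\beta+2$. The lemma gives a stable pair $(e^{i+1},S_{i+1})$ with $|S_{i+1}|=i+1$. The cores $C_i=C(e^i,S_i)$ decrease, and $C_i\setminus C_{i+1}$ contains at least $t-i$ helpers. These sets are disjoint, so there are at least $t(t+1)/2$ helpers.

In the strict case, $C_i\setminus C_{i+1}$ contains at least $t-i+1$ helpers, which gives $(t+1)(t+2)/2-1$ helpers outside $C_t$. To find one in $C_t$, we show that no channel of $H(e^0,\emptyset)$ joins two clients.

Suppose that $(a,b)$ is such a channel, let $c$ be a third client, and let the system be $d$-phased. Continue $e^0$ until $a$ has just sent a message $m$ to $b$. Since the system survives $\{b\}$, we can alternate chains from $a$ to $c$ and from $c$ to $a$ while $b$ does not act. This yields a chain from $a$ to $c$ of more than $d$ messages. Since the system strictly survives $\{a\}$, we can extend this chain to $b$ while $m$ is not received. Then let $m$ be received, by Lemma~\ref{lem:walk}(a). The chain and $m$ form a cycle, a contradiction.

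A client in $C_t$ has a neighbor in $H(e^t,S_t)\subseteq H(e^0,\emptyset)$. This neighbor is a helper in $C_t$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:servers}]
For every set $S$ of clients and every $X$ with $|X|\leq s$, the system survives $S\cup X$. So Lemma~\ref{lem:amplify} applies with $\beta=s$ for $|S|=0,1,\dots,n-s-2$ in turn. Each of these $n-s-1$ applications removes at least $s$ helpers from the core.\qed
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[of Lemma~\ref{lem:call}]
Given an execution, list the received requests in the order of their receives. For each of them, write down its send and its receive, followed by the send and the receive of its reply as far as these occur. Then append the sends of the unreceived requests.

The order of a callee is preserved, because it replies before receiving again. The order of a caller is preserved, because it sends a request only after receiving the reply to the previous one. In particular, an unreceived request is the last communication of its caller. So the new sequence has the same trace.

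Each of its sends is either followed at once by the matching receive, or is never received. A caller receives nothing after an unreceived reply, and the unreceived requests come last. Hence the sequence is a succession of $1$-exchanges of the strict form described in Section~\ref{sec:defs}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:upper}]
The system is a finite-state call system with $\sum_{j=1}^{t+1}(t+2-j)=(t+1)(t+2)/2$ helpers, so Lemma~\ref{lem:call} applies.

Fix an $F$-fair run with $|F|\leq t$, and call the members of $F$ \emph{faulty}. Say that a base and one of its targets are \emph{linked} if the base assigns this target infinitely often. Each assignment that is later returned yields a chain from the base to the target and a chain back. Linked clients are thus not faulty, and are joined by chains in both directions in every suffix of the run. Such chains can be composed. It therefore suffices to show that the links connect all the clients outside $F$.

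\smallskip\noindent
{\bf One team.}
Suppose that $c_j\notin F$ and
\begin{equation}\label{eq:team}
|F\cap T_j|+|F\cap\{c_{j+1},\dots,c_n\}|<|T_j| .
\end{equation}
Call a courier of $T_j$ \emph{stuck} if $c_j$ receives only finitely many of its requests. By fairness, a stuck courier is faulty, or waits forever for a faulty target that remains assigned to it. Distinct couriers have distinct targets. By~\eqref{eq:team}, some courier is not stuck.

The base therefore makes infinitely many assignments, and no target stays in its queue forever. So each target is linked to $c_j$, or is eventually assigned for good to a stuck courier. We conclude:
\begin{quote}
$(*)$ Every target of $T_j$ is linked to $c_j$, or is faulty, or is assigned for good to a faulty courier of $T_j$. In the last case, distinct targets have distinct couriers.
\end{quote}

\noindent
{\bf All teams.}
The $t+1$ sets $G_j=\{c_j\}\cup T_j$ are disjoint. Let $i$ be least such that $G_i\cap F=\emptyset$. For $j\leq i$, each of $G_1,\dots,G_{j-1}$ contains a faulty process. The left side of~\eqref{eq:team} is then at most $t-(j-1)<|T_j|$. Hence $(*)$ holds for every $j\leq i$ with $c_j\notin F$.

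For $j=i$, it shows that $c_i$ is linked to every $c_l\notin F$ with $l>i$. Now let $j<i$ and $c_j\notin F$, and suppose that $c_j$ is linked to none of $c_i,\dots,c_n$. By $(*)$, the set $T_j\cup\{c_i,\dots,c_n\}$ contains at least $n-i+1$ faulty processes. The sets $G_{j'}$ with $j'<i$ and $j'\neq j$ contain at least $i-2$ more. So $|F|\geq n-1>t$, a contradiction. The links therefore connect all the clients outside $F$.

\smallskip\noindent
{\bf Resilience.}
Every execution extends to an $F$-fair run in which $F$ takes no further step. Schedule the other processes in turn. Let each perform its prescribed send, or else receive its oldest available message, if any. Under the peer-to-peer semantics, disregard the channels from $F$. No such message is refused, since an idle client accepts every request and a courier is sent only the reply it awaits. A finite prefix of this extension contains the required chain.\qed
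\end{proof}

Corollary~\ref{cor:emulate} follows, since the system remains a call system and every chain carries all the records stored by its first sender.

\section{Proofs of Section~\ref{sec:discard}}\label{app:discard}

\begin{proof}[of Theorem~\ref{th:discard}]
Fix an $F$-fair run. For a client $c$, let $K_c^\infty$ be the union of the sets that it holds during the run. For reliability, it suffices to show that $K_a^\infty=K_b^\infty$ for all $a,b\notin F$.

Otherwise, let $s$ be the first slot on which these sets differ, and say that it is occupied in $K_a^\infty$. There are finitely many slots up to $s$. So at some point the set of $a$ changes to a value $K'$ that agrees with $K_a^\infty$ on all of them. By fairness, $a$ sends $K'$ to $b$, and $b$ dequeues it while holding some $K\subseteq K_b^\infty$. Every slot before $s$ that is occupied in $K$ is occupied in $K'$, and $s$ is occupied in $K'$ but not in $K$. Hence $K\prec K'$. So $b$ accepts the message and stores the record in slot $s$, a contradiction.

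For the second statement, take an execution and remove its discarding receives. Order the messages by their payloads under $\prec$, and those with equal payloads by the time at which they are sent. We show that every edge $m\to m'$ of the resulting conflict graph increases this order.

Let $c$ perform an action of $m$ before an action of $m'$, and let $K$ be the set of $c$ just before the latter action. The payload of $m$ was sent or accepted by $c$, so it is included in $K$. If $c$ accepts $m'$, the payload of $m'$ is strictly above $K$, hence strictly above that of $m$. If $c$ sends $m'$, the payload of $m'$ is $K$, and $m'$ is sent later than $m$. In both cases $m$ precedes $m'$.

Listing the messages in this order, with each send followed by its accepting receive if there is one, gives the required sequence.\qed
\end{proof}

\end{document}
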